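# Query Inseparability of an $\mathcal{ALC}$ Knowledge Base from Its Data: A Classification of Fixed TBoxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Botoeva, Lutz, Ryzhikov, Wolter and Zakharyaschev proved that it is undecidable whether an $\mathcal{EL}$ and an $\mathcal{ALC}$ knowledge base (KB) give the same answers to all conjunctive queries (CQs). Both TBoxes vary in their reduction. We study the case where one TBox is empty, the other is a fixed $\mathcal{ALC}$ TBox $\mathcal T$, and the only input is a common ABox. ABoxes and queries may use arbitrary symbols. We prove that, for every $\mathcal T$, this problem is in NP, 2NExpTime-complete, 2ExpSpace-complete, 3ExpTime-complete or undecidable, and give model-theoretic criteria for the five cases. It is undecidable for the single axiom $A\sqsubseteq B\sqcup\exists R.A$, and 2NExpTime-complete for the single axiom $A\sqsubseteq B\sqcup C$. We obtain an analogous classification for the problem whether a given database returns all certain answers to CQs over a KB with TBox $\mathcal T$. The latter problem is decidable precisely when every consistent KB with TBox $\mathcal T$ has a finite complete set of models.

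## 1. Introduction

An ontology is added to data in order to obtain more answers to queries. Two knowledge bases (KBs) are therefore interchangeable for querying if they are *CQ-inseparable*, that is, if they give the same certain answers to every conjunctive query. This notion underlies versioning, modularisation and forgetting for description logic (DL) ontologies [3]. For Horn DLs up to Horn-$\mathcal{ALCHI}$, it is decidable, and in polynomial time once the TBoxes are fixed [2]. Botoeva et al. [1] showed that it is undecidable between $\mathcal{EL}$ and $\mathcal{ALC}$ KBs, by writing a tiling problem into the TBoxes.

This leaves open which ontologies are responsible. In applications, the TBox is typically small and stable, and it is the data that changes. The most basic comparison is then between a KB and its own data: does the TBox make any difference?

**Example 1** ([1, Examples 1 and 2]). Let $\mathcal T$ consist of the axiom
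$$\textit{Lecturer}\sqsubseteq\forall\textit{teaches}.(\textit{Undergraduate}\sqcup\textit{Graduate}).$$
Over the ABox $\{\textit{Lecturer}(a),\textit{teaches}(a,b)\}$, it changes the answers to no CQ. Over a certain ABox with four individuals and an additional role name, it produces a new answer by a case distinction. We shall see that telling these two situations apart, for a given ABox, is 2NExpTime-complete.

For a fixed $\mathcal{ALC}$ TBox $\mathcal T$, we investigate two problems:

- $\mathsf{Insep}(\mathcal T)$: given an ABox $\mathcal A$, is $(\mathcal T,\mathcal A)$ consistent and CQ-inseparable from $(\emptyset,\mathcal A)$?
- $\mathsf{Ent}(\mathcal T)$: given ABoxes $\mathcal A$ and $\mathcal B$, is $(\mathcal T,\mathcal A)$ consistent, and is every certain answer to a CQ over it also an answer over $\mathcal B$?

As in Example 1, ABoxes and queries may use symbols that do not occur in $\mathcal T$. We classify both problems for all $\mathcal T$ (Theorem 7). The complexity is determined by the number and shape of the *cores* of the KBs occurring in positive instances. Roughly, these are the homomorphically minimal models with their redundant parts removed. Table 1 gives a TBox for each case.

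**Table 1.** Data complexity of $\mathsf{Insep}(\mathcal T)$ and $\mathsf{Ent}(\mathcal T)$.

| TBox $\mathcal T$ | cores | complexity |
|---|---|---|
| $A\sqsubseteq\exists R.A$ | one | in NP |
| $A\sqsubseteq B\sqcup C$ | finitely many, finite | 2NExpTime-complete |
| $A\sqsubseteq B\sqcup C,\ C\sqsubseteq\exists R.C$ | finitely many, countably many branches | 2ExpSpace-complete |
| $A\sqsubseteq B\sqcup C,\ C\sqsubseteq\exists R.C\sqcap\exists S.C$ | finitely many, uncountably many branches | 3ExpTime-complete |
| $A\sqsubseteq B\sqcup\exists R.A$ | infinitely many | undecidable |

The classification delimits the results of [1] in three ways. First, undecidability survives when one TBox is empty and the other is a single fixed axiom. Second, it is observed in [1, Section 3] that CQ entailment is decidable given finite complete sets of finite models. For $\mathsf{Ent}(\mathcal T)$, finiteness of the sets turns out to be necessary and sufficient, whereas finiteness of the models only affects the complexity. Third, no TBox has intermediate complexity: each problem is in NP or 2NExpTime-hard. In contrast, the versions for unions of CQs are always in NP (Section 6.1).

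Section 2 fixes the notation. Section 3 develops the theory of cores and states the classification. Section 4 gives the reduction shared by all our lower bounds, which also hold for rooted CQs. Section 5 proves undecidability, and Section 6 settles the decidable cases. Sections 7 and 8 discuss related work and open problems.

## 2. Preliminaries

We use $\mathcal{ALC}$, $\mathcal{EL}$ and certain answers as in [1]. The extensions $\mathcal{ALCI}$ and $\mathcal{ELI}$ with inverse roles $R^-$ serve as tools. Throughout, $\mathcal T$ is a fixed $\mathcal{ALC}$ TBox, written without $\forall$, and $\Sigma=\mathsf{sig}(\mathcal T)$. Symbols outside $\Sigma$ are *fresh*.

We make the standard name assumption and identify ABoxes with finite interpretations all of whose elements are individuals. (To make every individual occur in an assertion, assert one more fresh concept name everywhere.) We write $\mathcal I\to\mathcal J$ if there is a homomorphism from $\mathcal I$ to $\mathcal J$. Unless stated otherwise, homomorphisms fix the individuals of the ABox under discussion.

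**Definition 2.** A pair $(\mathcal A,\mathcal B)$ of ABoxes is *positive* if $(\mathcal T,\mathcal A)$ is consistent and $(\emptyset,\mathcal B)$ CQ-entails it: whenever $(\mathcal T,\mathcal A)\models\boldsymbol q(\boldsymbol a)$ for a CQ $\boldsymbol q$, the tuple $\boldsymbol a$ lies in $\mathcal B$ and $\mathcal B\models\boldsymbol q(\boldsymbol a)$. The problem $\mathsf{Ent}(\mathcal T)$ is to recognise positive pairs, and $\mathsf{Insep}(\mathcal T)$ is its restriction to $\mathcal B=\mathcal A$.

A *tree* is a finitely branching $\Sigma$-interpretation whose edges form a directed tree and carry one role name each. It is *regular* if it has finitely many subtrees up to isomorphism. A *forest* over $\mathcal A$ is obtained from $\mathcal A$ by adding $\Sigma$-concept names to individuals and attaching finitely many trees to individuals by $\Sigma$-edges. Its new elements are *anonymous*, and anonymous successors are *children*. *Subtrees* of a forest are rooted at anonymous elements, and *branches* are infinite paths of anonymous elements. Individuals have depth $0$.

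A set of models of $\mathcal K=(\mathcal T,\mathcal A)$ is *universal* if every model of $\mathcal K$ receives a homomorphism from one of them. By selective unravelling, the forest models with at most $|\mathcal T|$ children per element form a universal set. Universal sets are *complete* in the sense of [1]: they determine the certain answers to all unions of CQs. Let $P(\mathcal A)$ be the direct product of a universal set. It is unique up to homomorphic equivalence and maps to every product of models of $\mathcal K$.

**Proposition 3.** *If $(\mathcal T,\mathcal A)$ is consistent, then $(\mathcal A,\mathcal B)$ is positive iff $P(\mathcal A)\to\mathcal B$.*

*Proof.* By [1, Theorem 17(3)], a KB $\mathcal K_1$ CQ-entails $\mathcal K_2$ iff every finite subinterpretation of the product of a complete set for $\mathcal K_2$ maps, preserving individuals, to the product of a complete set for $\mathcal K_1$. Take $\{\mathcal B\}$ as the latter set. Since $\mathcal B$ is finite, compactness gives a total homomorphism. ∎

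We need the standard filtration, whose elements are the realisable types and whose edges join compatible types (see, e.g., [4, 5]).

**Lemma 4.** *Given a consistent $\mathcal{ALCI}$ TBox and finitely many concepts over its signature, one can compute a finite model into which every model over that signature has a homomorphism preserving the truth and the falsity of these concepts.*

A *test* is an expression $C(a)$, where $C$ is an $\mathcal{EL}$-concept over $\Sigma$ and $a$ an individual. Let $\mathsf{Th}(\mathcal I)$ be the set of tests true in $\mathcal I$. Simulations always refer to $\Sigma$. In finitely branching interpretations, $d$ is simulated by $e$ iff all $\mathcal{EL}$-concepts over $\Sigma$ true at $d$ are true at $e$. Hence, for forests over the same ABox, $\mathcal F\to\mathcal G$ iff $\mathsf{Th}(\mathcal F)\subseteq\mathsf{Th}(\mathcal G)$.

## 3. Model-Theoretic Criteria

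### 3.1. Cores and the classification

A *section* of a homomorphism $h\colon\mathcal J\to\mathcal F$ is a homomorphism $g\colon\mathcal F\to\mathcal J$ with $h\circ g=\mathrm{id}$.

**Definition 5.** A forest $\mathcal F$ over $\mathcal A$ is a *core* of $\mathcal K=(\mathcal T,\mathcal A)$, or simply of $\mathcal A$, if some forest model of $\mathcal K$ maps to $\mathcal F$ and every homomorphism from a forest model of $\mathcal K$ to $\mathcal F$ has a section.

Cores and trees are counted up to isomorphism. A core need not be a model of $\mathcal T$. Call a forest *reduced* if no $R$-child of an element is simulated by another $R$-successor of that element. By induction on depth, the only endomorphism of a reduced forest is the identity.

**Lemma 6.** *Let $\mathcal K$ be consistent.*

1. *Every core is homomorphically equivalent to a forest model, has at most $|\mathcal T|$ children per element, and is reduced.*
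2. *Every model of $\mathcal K$ receives a homomorphism from a core.*
3. *For distinct cores $\mathcal F$ and $\mathcal F'$, the KB $\mathcal K$ entails a finite disjunction of tests, each of which is false in $\mathcal F$ or in $\mathcal F'$.*

*Proof.* (1) Take $h\colon\mathcal J\to\mathcal F$, where $\mathcal J$ is a forest model with at most $|\mathcal T|$ children per element. A section of $h$ is injective and sends children to children, which gives the first two claims. Suppose an $R$-child $c$ is simulated by another $R$-successor $c'$ of its parent. Then $\mathcal F$ has an endomorphism $f$ that sends $c$ to $c'$ and fixes everything outside the subtree at $c$. If $g$ is a section of $f\circ h$, then $h(g(c))$ is an $f$-preimage of $c$, and so a proper descendant of $c$. This is impossible, because homomorphisms between forests do not increase depth.

(2) By compactness, every chain of sets $\mathsf{Th}(\mathcal I)$ with $\mathcal I\models\mathcal K$ has a lower bound of the same form. So, by Zorn's lemma and unravelling, every model receives a homomorphism from a forest model $\mathcal J$ whose set $\mathsf{Th}(\mathcal J)$ is minimal.

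Prune $\mathcal J$ from the top. For each retained $d$ and each $R$, retain a minimal set of $R$-children such that every $R$-successor of $d$ is simulated in $\mathcal J$ by a retained $R$-successor. Call the result $\mathcal F$. The simulation preorder of $\mathcal J$, restricted to second components in $\mathcal F$, is a simulation from $\mathcal J$ to $\mathcal F$. Hence $\mathcal F$ is reduced and $\mathsf{Th}(\mathcal F)=\mathsf{Th}(\mathcal J)$. If $h\colon\mathcal J'\to\mathcal F$ for a forest model $\mathcal J'$, then $\mathsf{Th}(\mathcal J')=\mathsf{Th}(\mathcal F)$ by minimality. Thus there is $g\colon\mathcal F\to\mathcal J'$, and $h\circ g$ is the identity since $\mathcal F$ is reduced.

(3) Otherwise, compactness gives a forest model that maps to both cores. Using sections, we obtain $\mathcal F\to\mathcal F'\to\mathcal F$. As both are reduced, they are isomorphic. ∎

It follows that $P(\mathcal A)$ is homomorphically equivalent to the product of the cores. Also, $\mathcal K$ has finitely many cores iff it has a finite complete set of models. Indeed, (1) and (2) give one direction. Conversely, a finite complete set must contain, for each core $\mathcal F$, a model $\mathcal I$ with $\mathsf{Th}(\mathcal I)\subseteq\mathsf{Th}(\mathcal F)$, and by (3) no model serves two cores.

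An ABox $\mathcal A$ is *admissible* for one of our two problems if it is the first component of a positive instance. For $\mathsf{Ent}(\mathcal T)$, this just means that $(\mathcal T,\mathcal A)$ is consistent.

**Theorem 7.** *Let $\mathsf P$ be $\mathsf{Insep}(\mathcal T)$ or $\mathsf{Ent}(\mathcal T)$, and let admissibility refer to $\mathsf P$.*

1. *If every admissible ABox has exactly one core, then $\mathsf P$ is in NP.*
2. *If some admissible ABox has infinitely many cores, then $\mathsf P$ is $\Pi^0_1$-complete.*

*In the remaining cases, consider all cores of admissible ABoxes. Then $\mathsf P$ is*

3. *2NExpTime-complete if all of them are finite;*
4. *2ExpSpace-complete if one is infinite and each has at most countably many branches;*
5. *3ExpTime-complete if one has uncountably many branches.*

**Example 8.** We verify Table 1. For the first TBox, the chase produces a universal model, so there is one core. For the other four, $\{A(a)\}$ is admissible for both problems: the product of the model $\{A(a),B(a)\}$ with a model in which $B$ is empty maps to $\{A(a)\}$.

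For the three middle TBoxes, the results of the disjunctive chase form a universal set, so every core is a retract of one of them. Their subtrees are, respectively, non-existent, infinite $R$-chains, and full binary $\{R,S\}$-trees, labelled with $C$. These trees have no proper retracts, so the subtrees of cores have the same form. The two chase results for $\{A(a)\}$ are its cores.

For the last TBox, every finite $R$-chain starting at $a$, with $A$ everywhere and $B$ only at its end, is a core of $\{A(a)\}$.

Finally, cores for the TBox of Example 1 have no anonymous elements, and the admissible ABox displayed there has two cores.

### 3.2. Finitely and infinitely many cores

A *type* is the set of subconcepts of $\mathcal T$ true at some element of a model of $\mathcal T$. Write $\boldsymbol t\rightsquigarrow_R\boldsymbol t'$ if $C\in\boldsymbol t'$ implies $\exists R.C\in\boldsymbol t$, for all subconcepts $\exists R.C$ of $\mathcal T$. Suppose sets of types are assigned to the successors of an element $d$. They *support* $\boldsymbol t$ at $d$ if all concept names in $\boldsymbol t$ hold at $d$ and, for each $\exists R.C\in\boldsymbol t$, some $R$-successor is assigned a type $\boldsymbol t'$ with $C\in\boldsymbol t'$ and $\boldsymbol t\rightsquigarrow_R\boldsymbol t'$.

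Let $\mathsf{full}(d)$ be the set of root types of those tree models of $\mathcal T$ that have a homomorphism sending the root to $d$. By the usual unfolding, $\mathsf{full}$ is the greatest assignment that supports all its types. For $d$ in a tree, let $\mathsf{weak}(d)\subseteq\mathsf{full}(d)$ contain the types for which the model and the homomorphism to the subtree at $d$ can be chosen to have no section. The *profile* of a tree is the pair $(\mathsf{full},\mathsf{weak})$ at its root. There are finitely many profiles.

**Lemma 9.**

1. *Replacing a subtree by a tree with the same profile preserves the profile of a tree, and turns a core of $\mathcal K$ into a core of $\mathcal K$.*
2. *For every $k$ and every tree with at most $|\mathcal T|$ children per element, there is a regular tree with the same profile that agrees with it down to depth $k$.*

*Proof.* (1) Let $\mathcal G'$ result from $\mathcal G$ by replacing $\mathcal X$ with $\mathcal X'$, and let $h\colon\mathcal J\to\mathcal G$ for a tree or forest model $\mathcal J$. Consider each $y$ that $h$ sends to the root of $\mathcal X$. Replace the subtree at $y$ by a tree model with the same root type and a homomorphism to $\mathcal X'$. Choose the latter without a section if the restriction of $h$ to the old subtree has none.

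The types of all other elements are unchanged, so we obtain a model $\mathcal J'$ and $h'\colon\mathcal J'\to\mathcal G'$. A section of $h'$ restricts to a section for one of the new subtrees. The corresponding old subtree then has a section as well, and so does $h$. The claim follows by symmetry.

(2) We claim that $\mathsf{weak}$ is the least assignment such that $\boldsymbol t\in\mathsf{full}(d)$ belongs to $\mathsf{weak}(d)$ whenever

- some concept name true at $d$ is missing from $\boldsymbol t$, or
- for some child $c$, the type $\boldsymbol t$ is supported by $\mathsf{weak}$ at $c$ and $\mathsf{full}$ at the other children.

In the second case, the supporting witnesses form a model in which no child mapped to $c$ admits a section. So both rules are sound. Conversely, if a homomorphism has no section then, by König's lemma, it has none on the first $j$ levels, for some $j$. Either a concept name is missing at the root, or there is a child $c$ none of whose preimages admits a section on $j-1$ levels. Induction on $j$ proves the claim.

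Thus, having a given profile is definable in monadic second-order logic. By Rabin's theorem [13], every non-empty definable set of trees of bounded degree contains a regular tree. It remains to replace the subtrees at depth $k+1$ by regular ones and apply (1). ∎

A *context* $\mathcal U[\cdot]$ is a tree or forest with a hole in place of one subtree. Contexts cancel: $\mathcal U[\mathcal X]\cong\mathcal U[\mathcal X']$ implies $\mathcal X\cong\mathcal X'$. To see this, cancel the finite multisets of side subtrees along the path to the hole.

**Lemma 10.** *If every admissible ABox has finitely many cores, then the set $\mathfrak S$ of subtrees of cores of admissible ABoxes is finite.*

*Proof.* Otherwise, infinitely many members of $\mathfrak S$ share a profile. Substituting them into one core gives infinitely many cores of one ABox, by Lemma 9(1) and cancellation. ∎

In the opposite case, infinitely many cores can be described with one counter. A *counter system* consists of a finite set $Q\supseteq\mathsf{ind}(\mathcal A)$ of states labelled with sets of $\Sigma$-concept names, a subset of *gates*, and sets $\delta(q,R,\varepsilon)\subseteq Q$ for $R\in\Sigma$ and $\varepsilon\in\{0,+\}$. It defines an interpretation $\mathcal Y$ on $Q\times\mathbb N$. The element $(q,k)$ has the label of $q$. Its $R$-successors are the $(q',k')$ with $q'\in\delta(q,R,\varepsilon)$, where $\varepsilon$ is the sign of $k$. Here $k'=k-1$ if $q$ is a gate and $k>0$, and $k'=k$ otherwise.

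**Lemma 11.** *If $\mathcal K$ has infinitely many cores, then there are distinct cores $\mathcal F_0,\mathcal F_1,\dots$ and a counter system such that $\mathcal F_k\models C(a)$ iff $(a,k)\in C^{\mathcal Y}$, for all $k$ and all tests $C(a)$.*

*Proof.* Call a profile *rich* if infinitely many subtrees of cores of $\mathcal K$ have it. Only finitely many such subtrees have a profile that is not rich. As the number of children is bounded, a rich profile exists. For the same reason, every rich profile belongs to a tree in which the subtree at some child has a rich profile. Iterating this until a profile repeats, we obtain a rich profile $\mathfrak p$ and a non-trivial tree context $\mathcal V$ that sends trees of profile $\mathfrak p$ to trees of profile $\mathfrak p$.

Let $\mathcal U$ be a forest context that sends trees of profile $\mathfrak p$ to cores. Replacing it by $\mathcal U[\mathcal V[\cdot]]$, we may assume that the parent of its hole is anonymous. By Lemma 9, we may also assume that all subtrees of $\mathcal U$ and $\mathcal V$ off the paths to the holes are regular.

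Some tree of profile $\mathfrak p$ in a core differs from the infinite iteration $\mathcal V^\omega$, and so differs from it at a finite depth. By Lemma 9(2), there is a regular $\mathcal W\not\cong\mathcal V^\omega$ of profile $\mathfrak p$. Put $\mathcal F_k=\mathcal U[\mathcal V^k[\mathcal W]]$. If $\mathcal F_k\cong\mathcal F_l$ for $k<l$, then $\mathcal W\cong\mathcal V^{l-k}[\mathcal W]$ by cancellation, whence $\mathcal W\cong\mathcal V^\omega$, a contradiction.

As states, take the individuals, the elements on the two paths to the holes, and the finitely many subtrees of $\mathcal W$ and of the side trees. Keep their labels and edges. The gates are the two parents of holes. The edge into a hole leads to the root of $\mathcal V$ if $\varepsilon=+$, and to the root of $\mathcal W$ if $\varepsilon=0$. Then $(a,k)$ is $\Sigma$-bisimilar to $a$ in $\mathcal F_k$. ∎

## 4. From Products to Query Inseparability

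Fix one of the two problems $\mathsf P$ and an admissible ABox $\mathcal O$ with at least two cores. Deleting fresh assertions preserves admissibility and the number and shape of cores, so we assume that $\mathcal O$ is a $\Sigma$-ABox. By Lemma 6(3), $(\mathcal T,\mathcal O)$ entails a disjunction of tests
$$C_1(a_1)\vee\dots\vee C_\ell(a_\ell),\qquad \ell\ge 2,$$
from which no disjunct can be dropped. Let $\mathcal J_i$ be a finite model in which only the $i$th disjunct holds.

Put $\mathcal O'=\mathcal O$ if $\mathsf P=\mathsf{Insep}(\mathcal T)$, and $\mathcal O'=\mathcal J_1\times\mathcal J_2$ otherwise. In both cases, $(\mathcal O,\mathcal O')$ is positive and every $C_i(a_i)$ is false in $\mathcal O'$. Let $\mathcal M$ be the finite model given by Lemma 4 for $\mathcal T$ and $C_1,\dots,C_\ell$.

### 4.1. Putting source and target into one ABox

A *scaffold* is an ABox whose $\Sigma$-reduct is a disjoint union of *blocks*, each a copy of $\mathcal O$ or a finite model of $\mathcal T$. It has a non-empty set of individuals called *anchors*, at most one in each block. Only anchors have fresh concept names or outgoing fresh edges, and every fresh role is a partial function.

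**Lemma 12.** *Let $\mathcal A_0$ and $\mathcal A_1$ be scaffolds and $\mathcal N$ a finite model of $\mathcal T$ with $\mathcal M\to\mathcal N$. One can construct in polynomial time an instance of $\mathsf P$ that is positive iff $P(\mathcal A_0)\times P(\mathcal A_1)\to\mathcal N$, where no individuals have to be preserved.*

*Proof.* The ABox $\mathcal A$ contains the following disjoint parts:

- *layers* $1,\dots,\ell$, the first a copy of $\mathcal A_0$ and the others copies of $\mathcal A_1$;
- a copy of $\mathcal O$, called the *switch*;
- $\mathcal N$, regarded as one block;
- three copies $\mathit{Yes}_d$, $\mathit{No}_d$ and $\mathit{Junk}_d$ of $\mathcal M$, for each anchor $d$ of a layer.

For $d$ in layer $i$, write $C_d=C_i$, and let $a_d$ be the individual $a_i$ of the switch. Let $\mathit{No}_d^-$ consist of the elements of $\mathit{No}_d$ that falsify $C_d$, and put $W_d=\mathit{Yes}_d\cup\mathit{No}_d^-$.

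Call the fresh symbols of $\mathcal A_0$, $\mathcal A_1$ and $\mathcal N$ *old*. Give every junk element all old concept names and, for each old role, an edge to every individual. Finally, for each anchor $d$, add a new role $E_d$ leading

- from $d$ to $a_d$;
- from all elements of $\mathit{Junk}_d$ to all elements of $\mathit{No}_d^-$;
- from all other anchors, all other junk elements and all elements of $\mathcal N$ to all elements of $W_d$.

Construct $\mathcal B$ in the same way, with $\mathcal O'$ in place of every copy of $\mathcal O$. For $\mathsf{Insep}(\mathcal T)$, we have $\mathcal B=\mathcal A$.

We form $P(\mathcal A)$ as follows. A coordinate $\omega$ chooses, for every copy of $\mathcal O$, a model from a fixed universal set of forest models. All other blocks are their own models. Layer $i$ is *on* at $\omega$ if the switch satisfies $C_i(a_i)$ there. At each coordinate some layer is on, and each layer is the only one on at some coordinate.

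($\Rightarrow$) Let $h\colon P(\mathcal A)\to\mathcal B$. Choosing at each $\omega$ a layer that is on, and projecting to its model, gives a homomorphism $e\colon P(\mathcal A_0)\times P(\mathcal A_1)\to P(\mathcal A)$. If $x$ is a tuple of anchors, then every coordinate of $e(x)$ satisfies $\exists E_d.C_d$ for all $d$. Hence so does $h(e(x))$.

In $\mathcal B$, the concept $\exists E_d.C_d$ is false at $d$ and on $\mathit{Junk}_d$. Therefore $h(e(x))$ lies in $\mathcal N$. No old edge leaves $\mathcal N$, and no $\Sigma$-edge enters or leaves it. So $h\circ e$ maps into $\mathcal N$ every $\Sigma$-component that meets a fresh assertion. The other components map to $\mathcal M$, and thus to $\mathcal N$.

($\Leftarrow$) Let $g\colon P(\mathcal A_0)\times P(\mathcal A_1)\to\mathcal N$. The *pattern* of an element of $P(\mathcal A)$ records the block in whose model each coordinate lies. Since $\Sigma$-edges preserve patterns, a $\Sigma$-homomorphism $h$ to $\mathcal B$ can be defined for each pattern separately. Call a pattern *live* if every coordinate lies in $\mathcal N$ or in a layer that is on at that coordinate. We apply the first applicable rule.

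(a) A constant pattern is mapped to its own block. For a copy of $\mathcal O$, use a homomorphism to $\mathcal O'$ given by Proposition 3. Otherwise, project to a fixed coordinate. This fixes all individuals.

(b) Suppose the pattern uses only the switch, $\mathit{Yes}_d$ and $\mathit{No}_d$. If it has a coordinate in $\mathit{No}_d$, or a switch coordinate at which $C_d(a_d)$ is false, project to one such coordinate and map to $\mathit{No}_d$, preserving the falsity of $C_d$. Otherwise, project to a coordinate in $\mathit{Yes}_d$.

(c) Suppose the pattern is live. If it has coordinates in $\mathcal N$, project to the first of them in a fixed well-order. Otherwise, project to the coordinates at which only layer 1 or only layer 2 is on. Dropping repeated factors in a fixed way, we arrive in $P(\mathcal A_0)\times P(\mathcal A_1)$ and apply $g$.

(d) Otherwise, project to any coordinate and map to some $\mathit{Junk}_d$. If possible, choose $d$ so that some coordinate lies in $\mathit{Junk}_d$, or lies in the block of $d$ while the layer of $d$ is off.

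It remains to check the fresh assertions. Rules (a) and (b) give the following.

$(*)$ *Let $y$ be an $E_d$-successor of an element $x$ other than the individual $d$. Then $h(y)\in W_d$. Moreover, $h(y)\in\mathit{No}_d^-$ if some coordinate of $x$ lies in $\mathit{Junk}_d$, or equals $d$ while the layer of $d$ is off.*

Let $x$ have a fresh concept name or an outgoing fresh edge. Then its coordinates are anchors, junk elements or elements of $\mathcal N$.

If its pattern is constant and belongs to a layer, then $x$ is an anchor $d$, because a block has only one anchor. Its successors along old roles and $E_d$ are individuals by functionality, so they are fixed. The other new edges are preserved by $(*)$.

If its pattern is live, then its successors along old roles lie in the same layers, or in $\mathcal N$, at each coordinate. The same projection, followed where appropriate by $g$, is applied to them and to $x$. So old assertions are preserved, and $(*)$ deals with the new ones.

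In every other case, $h(x)\in\mathit{Junk}_d$ for some $d$ to which the second part of $(*)$ applies. Junk elements satisfy all old assertions, and $(*)$ again deals with the new ones. ∎

**Remark 13.** The lemma also holds for rooted CQs, in which every variable is connected to an answer variable, provided there is an old role. Preservation of the answers to rooted CQs gives, by compactness, a homomorphism on the components of $P(\mathcal A)$ that contain individuals. Every tuple of individuals is adjacent to a junk individual, so this suffices for ($\Rightarrow$). Consequently, all lower bounds below hold for rooted CQs.

### 4.2. Computing inside a product

We now build scaffolds whose product contains a power of a finite structure, on which we can impose clauses. We also need to compute along the anonymous parts of models, where there are no fresh symbols. To do so, we let one of the two factors walk down a model while the other carries registers.

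Let $\mathfrak D$ be a finite relational structure whose domain $D$ is an initial segment of $\mathbb N$ containing $0$ and $1$. Its relations, which include equality, are called *base* relations. A *clause* is an implication from a non-empty conjunction of atoms to a possibly empty disjunction of atoms. It may use further relation symbols. Constants and operations abbreviate atoms for their graphs; for instance, the fact $\mathit{Num}(0)$ stands for $x=0\to\mathit{Num}(x)$. Up to renaming, all variables are among $s,t,x_1,\dots,x_r$, where $r\ge3$ also bounds all arities. We write $\bar x$ for $x_1,\dots,x_r$.

**Registers.** The *modes* are $0,1,2,3,*$. The *kinds* are the modes $\mu$ and two copies $\mu',\mu''$ of each mode. With $\nu$ ranging over modes, put
$$\mathsf{pre}(\mu)=\{\mu',\mu''\},\qquad \mathsf{pre}(\mu')=\{\nu'\mid\nu\ne\mu\},\qquad \mathsf{pre}(\mu'')=\{\nu''\mid\nu\neq\mu\}.$$
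These sets form an antichain, so a kind can be recognised from its predecessors. For a set $\Delta$, the graph $H(\Delta)$ has the vertices $(\bar x,\kappa)$, where $\bar x\in\Delta^r$ and $\kappa$ is a kind. For all modes $\mu$, it has the edges

- $(\bar x,0)\to(\bar x,\mu)$;
- $(\bar x,i)\to(\bar y,\mu)$ if $y_i=x_1$, for $i=1,2,3$;
- $(\bar x,*)\to(\bar y,\mu)$;
- $(\bar x,\lambda)\to(\bar y,\kappa)$ if $\lambda\in\mathsf{pre}(\kappa)$.

Regard $H(\Delta)$ as a $\Sigma$-interpretation in which all concept names hold everywhere and every role is the edge relation. Every vertex has a successor. Hence the product of a $\Sigma$-interpretation $\mathcal I$ with a power of $H(\Delta)$ is bisimilar to $\mathcal I$ via the projection. In particular, it is a model of $\mathcal T$ if $\mathcal I$ is.

**The scaffolds.** Fix a finite set of *ports* $p=(b,C(a))$, where $b\in\{0,1\}$ and $C(a)$ is a test for $\mathcal O$ with $C$ satisfiable with respect to $\mathcal T$. A port is *free* if $C=\top$. For $c\in\{0,1\}$, the scaffold $\mathcal A_c$ has the following blocks:

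- for each valuation $v$ of the variables in $D$, a copy of $\mathcal M$ in which a fixed element serves as the anchor $v$;
- a copy $\mathcal O_0$ of $\mathcal M$, and a copy $\mathcal O_i$ of $\mathcal O$ for each $i\in D\setminus\{0\}$;
- a copy $\mathcal G_{p,i}$ of $\mathcal M\times H(D)$, for each port $p$ and $i\in D$.

The anchor $v$ has a concept name $L_\alpha$ for each base atom $\alpha$ true under $v$. It has an $S_f$-edge to $v\circ f$, for each map $f$ on the variables. For each port $p=(b,C(a))$, kind $\kappa$ and element $m$ of $\mathcal M$, it has one $\mathit{In}_{p,\kappa,m}$-edge, which leads

- to $a$ in $\mathcal O_{v(s)}$, if $c=b$ and $v(s)\ne0$;
- to $m$ in $\mathcal O_0$, if $c=b$ and $v(s)=0$;
- to $(m,v(\bar x),\kappa)$ in $\mathcal G_{p,v(t)}$, if $c\ne b$.

**The target.** Let $\Pi$ contain the following axioms, for all applicable indices and all role names $R\in\Sigma$:
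$$\exists S_f.L_\alpha\sqsubseteq L_{f(\alpha)},\qquad \exists S_f^-.L_{f(\alpha)}\sqsubseteq L_\alpha,\tag{1}$$
$$L_{\alpha_1}\sqcap\dots\sqcap L_{\alpha_j}\sqsubseteq L_{\beta_1}\sqcup\dots\sqcup L_{\beta_k},\quad\text{for each clause }\textstyle\bigwedge\alpha_i\to\bigvee\beta_i,\tag{2}$$
$$\exists\mathit{In}_{p,0,m}.C\sqsubseteq L_{\mathit{Sat}_p(s)},\quad\text{for each non-free port }p=(b,C(a)),\tag{3}$$
$$\exists\mathit{In}^-_{p,\kappa,m}.\top\sqsubseteq K_\kappa,\qquad \mathop{\sqcap}_{\lambda\in\mathsf{pre}(\kappa)}\exists R^-.K_\lambda\sqsubseteq K_\kappa,\tag{4}$$
$$\exists\mathit{In}^-_{p,\mu,m}.L_\alpha\sqsubseteq L'_\alpha,\qquad K_\mu\sqcap\exists R^-.(K_0\sqcap L'_\alpha)\sqsubseteq L'_\alpha.\tag{5}$$
In (5), $\mu$ is a mode and $\alpha$ an atom over $\bar x$. In addition, $\Pi$ may contain *tree axioms*, depending on the application. Their left-hand sides are $\mathcal{ELI}$-concepts containing a fresh symbol, and their right-hand sides are fresh concept names or $\bot$.

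A *program* consists of $\mathfrak D$, the clauses, the ports and the tree axioms. It is *solvable* if $P(\mathcal A_0)\times P(\mathcal A_1)$ maps to a model of $\mathcal T\cup\Pi$.

**Lemma 14.** *Solvability of programs reduces to $\mathsf P$. The reduction is polynomial if only $\mathfrak D$ varies, over a fixed vocabulary.*

*Proof.* Let $\mathcal N$ be given by Lemma 4 for $\mathcal T\cup\Pi$. With all fresh symbols empty, $\mathcal M$ is a model of $\Pi$, so $\mathcal M\to\mathcal N$. Apply Lemma 12. ∎

A *frame* is a disjoint union $\Omega=\Omega_0\cup\Omega_1$ of non-empty sets, with a $\Sigma$-model $\mathcal I_{\omega,i}$ of $(\mathcal T,\mathcal O)$ for all $\omega\in\Omega$ and $i\in D\setminus\{0\}$. Put $\mathcal I_{\omega,0}=\mathcal M$. Each $\omega\in\Omega_c$ then determines a model of $\mathcal A_c$. The anchors in the product of these models are the valuations in $D^\Omega$. A frame is *universal* if both halves consist of all choices from a universal set, in which case the product is $P(\mathcal A_0)\times P(\mathcal A_1)$.

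An element $s\in D^\Omega$ *passes* the port $(b,C(a))$ if $\mathcal I_{\omega,s(\omega)}\models C(a)$ for all $\omega\in\Omega_b$ with $s(\omega)\ne0$. A *solution* over a frame is a family of relations on $D^\Omega$ that satisfies the clauses, includes the base relations of $\mathfrak D^\Omega$, and has $\mathit{Sat}_p(s)$ whenever $s$ passes the non-free port $p$. It is *exact* if it has no further base or $\mathit{Sat}$ facts.

The next two lemmas give a necessary and a sufficient condition for solvability.

**Lemma 15.** *Suppose the program is solvable, and let $\Omega$ be universal. Then the fresh concept names of the product can be enlarged so that $\Pi$ holds, with the following properties.*

1. *There is a solution such that an anchor $v$ is in $L_\alpha$ iff $\alpha$ is true under $v$.*
2. *Let $p=(b,\top(a))$ be a free port and $s,t\in D^\Omega$. Let $\mathcal Z$ be a tree that maps to $\mathcal M$ and, with the root sent to $a$, to every $\mathcal I_{\omega,s(\omega)}$ with $\omega\in\Omega_b$ and $s(\omega)\ne0$. Then there are $m$ and a homomorphism $(z,\bar x,\kappa)\mapsto\langle z,\bar x,\kappa\rangle$ from $\mathcal Z\times H(D^\Omega)$ to the product such that*
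   - *for the root $z$, the element $\langle z,\bar x,\kappa\rangle$ is the $\mathit{In}_{p,\kappa,m}$-successor of the anchor $(s,t,\bar x)$;*
   - *every $\langle z,\bar x,\kappa\rangle$ is in $K_\kappa$;*
   - *$\langle z,\bar x,\mu\rangle$ is in $L'_\alpha$ whenever $\mu$ is a mode and $\alpha$ is true of $\bar x$.*

*Proof.* Pull the fresh concept names back from a model of $\mathcal T\cup\Pi$. Since homomorphisms preserve $\mathcal{ELI}$-concepts, $\Pi$ holds.

(1) Declare $Q(e_1,\dots,e_k)$ true if $L_{Q(x_1,\dots,x_k)}$ holds at the valuation that sends $x_i$ to $e_i$, for $i\le k$, and all other variables to $e_k$. Every other valuation expressing the same fact has a suitable $S_f$-edge to this one. So axioms (1) give the stated equivalence, and axioms (2) give the clauses. For $\mathit{Sat}_p$, apply (3) with an $m$ satisfying $C$.

(2) Let $m_z$ be the image of $z$ in $\mathcal M$, and $m$ that of the root. At $\omega\in\Omega_b$, let $\langle z,\bar x,\kappa\rangle$ be the image of $z$ in $\mathcal I_{\omega,s(\omega)}$. At $\omega\in\Omega_{1-b}$, let it be $(m_z,\bar x(\omega),\kappa)$ in $\mathcal G_{p,t(\omega)}$. This is a homomorphism with the first property. The other two follow from axioms (4) and (5) by induction on the depth of $z$. ∎

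A *probe* is a triple $\pi=(p,\,s|_{\Omega_b},\,t|_{\Omega_{1-b}})$, where $p=(b,C(a))$ is a port and $s,t\in D^\Omega$.

**Lemma 16.** *Take an exact solution over any frame, and choose $\omega_\pi\in\Omega_b$ for every probe $\pi$ of a free port. The choice can be extended to all probes so that $P(\mathcal A_0)\times P(\mathcal A_1)$ maps to a model of $\mathcal T$ and (1)–(5) of the following form.*

- *Its anchors are the valuations in $D^\Omega$, and $L_\alpha$ is interpreted according to the solution.*
- *For each probe $\pi$, it has a part $\mathcal I_\pi\times H(D)^{\Omega_{1-b}}$, where $\mathcal I_\pi=\mathcal I_{\omega_\pi,s(\omega_\pi)}$. No $\Sigma$-edge enters or leaves this part. We write $(z,\bar x,\kappa)$ for its element with first component $z$ and further coordinates $(\bar x(\omega),\kappa)$.*
- *$K_\kappa$ consists of the elements $(z,\bar x,\kappa)$. The concept $L'_\alpha$ consists of those for which $\kappa$ is a mode and $\bar x$ is the restriction of a tuple satisfying $\alpha$.*
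- *The $\mathit{In}_{p,\kappa,m}$-edges lead from the anchors $(s,t,\bar x)$ to $(z,\bar x|_{\Omega_{1-b}},\kappa)$ in the part of the corresponding probe, where $z=a$ if $s(\omega_\pi)\ne0$, and $z=m$ otherwise.*

*Proof.* For a non-free port that $s$ does not pass, let $\omega_\pi$ witness the failure. Choose the remaining $\omega_\pi$ arbitrarily.

Map $P(\mathcal A_0)\times P(\mathcal A_1)$ to the product over the frame, and treat each pattern of the latter separately. Distinct probes determine distinct patterns, consisting of the blocks $\mathcal O_{s(\omega)}$ on $\Omega_b$ and $\mathcal G_{p,t(\omega)}$ on $\Omega_{1-b}$. Project such a pattern to the coordinate $\omega_\pi$ and the $H(D)$-components. Project the pattern of an anchor to its own copy of $\mathcal M$. All other patterns meet no fresh assertion and are mapped to one more copy of $\mathcal M$. With the images of the fresh edges, this is a model of $\mathcal T$.

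Axioms (1) and (2) hold because we have a solution, and (3) holds by the choice of $\omega_\pi$. The first axioms in (4) and (5) are immediate. If an element has predecessors in all $K_\lambda$ with $\lambda\in\mathsf{pre}(\kappa)$, then the kind $\tilde\kappa$ of each of its $H(D)$-coordinates satisfies $\mathsf{pre}(\tilde\kappa)\supseteq\mathsf{pre}(\kappa)$. So $\tilde\kappa=\kappa$, which gives the second axiom in (4). The second axiom in (5) holds because edges out of mode $0$ preserve $\bar x$. ∎

To prove a program solvable, it thus suffices to satisfy its tree axioms in this model.

## 5. Undecidability for Infinitely Many Cores

In this section, we prove Theorem 7(2). Consistency and CQ answering are decidable for $\mathcal{ALC}$ [18], so both problems are in $\Pi^0_1$. For hardness, we reduce non-halting of two-counter machines started with empty counters [16].

Let $\mathcal O$ be admissible with infinitely many cores, and take $\mathcal F_k$ and $\mathcal Y$ from Lemma 11. Let $\mathfrak D$ be the two-element Boolean algebra, so that $D^\Omega$ consists of the subsets of $\Omega$. We use all free ports and no others.

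The idea is to represent $k+1$ by a set of models that contains $\mathcal F_k$ but no earlier $\mathcal F_j$. To certify that a set avoids $\mathcal F_k$, we cover it by tests that are false in $\mathcal F_k$. To certify that it contains $\mathcal F_k$, we do the same for its complement. Checking that a test is false in $\mathcal F_k$ only requires counting down from $k$, and these numbers have already been constructed. The clauses are
$$\mathit{Num}(0),\qquad \mathit{Below}(s,0),\qquad \mathit{Num}(t)\to\mathit{Out}(0,t),\tag{6}$$
$$\mathit{Out}_0(s,t)\wedge\mathit{Out}_1(s,t)\to\mathit{Out}(s,t),\qquad \mathit{Out}(s,t)\wedge\mathit{Out}(x,t)\to\mathit{Out}(s\vee x,t),\tag{7}$$
$$\mathit{Below}(s,t)\wedge\mathit{Out}(s,t)\wedge\mathit{Succ}(t,x)\to\mathit{Below}(s,x),\tag{8}$$
$$\mathit{Num}(t)\wedge\mathit{Below}(x,t)\wedge\mathit{Out}(\neg x,t)\to\mathit{Succ}(t,x),\qquad\mathit{Succ}(t,x)\to\mathit{Num}(x).\tag{9}$$

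The counter of $\mathcal Y$ is described by the facts $\mathit{Step}_{q,0}(0,0)$, the clauses $\mathit{Succ}(x,y)\to\mathit{Step}_{q,+}(y,x)$ for gates $q$, and the clauses $\mathit{Succ}(x,y)\to\mathit{Step}_{q,+}(y,y)$ for the other states.

The machine is described by relations $\mathit{Conf}_i(x,y)$, one for each instruction. We take $\mathit{Conf}_{\mathit{start}}(0,0)$ and $\mathit{Conf}_{\mathit{halt}}(x,y)\to\bot$. Incrementing, decrementing and testing the first counter for zero are expressed, respectively, by
$$\mathit{Conf}_i(x,y)\wedge\mathit{Succ}(x,z)\to\mathit{Conf}_j(z,y),$$
$$\mathit{Conf}_i(x,y)\wedge\mathit{Succ}(z,x)\to\mathit{Conf}_j(z,y),\qquad \mathit{Conf}_i(0,y)\to\mathit{Conf}_j(0,y).$$
The second counter is treated symmetrically.

Finally, the tree axioms are, for all applicable indices,
$$K_2\sqcap A\sqsubseteq\mathit{Not}_q,\quad\text{if }A\in\Sigma\text{ is not in the label of }q,\tag{10}$$
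$$K_2\sqcap\exists R.\Big(L'_{\mathit{Step}_{q,\varepsilon}(x_2,x_1)}\sqcap\mathop{\sqcap}_{q'\in\delta(q,R,\varepsilon)}\mathit{Not}_{q'}\Big)\sqsubseteq\mathit{Not}_q,\tag{11}$$
$$L_{\mathit{Num}(t)}\sqcap L_{x_1=t}\sqcap\exists\mathit{In}_{(b,\top(a)),2,m}.\mathit{Not}_a\sqsubseteq L_{\mathit{Out}_b(s,t)}.\tag{12}$$

**Lemma 17.** *The program is solvable iff the machine does not halt.*

*Proof.* ($\Rightarrow$) Apply Lemma 15. For a test $\theta$, let $\|\theta\|=\{\omega\mid\mathcal I_{\omega,1}\models\theta\}$. Call a set *$k$-small* if it is covered by finitely many $\|\theta\|$ with $\theta$ false in $\mathcal F_k$. For $j<k$, Lemma 6(3) gives a $k$-small set $Y_{jk}$ whose complement is $j$-small. Put
$$u_0=\emptyset,\qquad u_{k+1}=\Omega\setminus\bigcup_{j<k}Y_{jk}.$$
Then $\neg u_{k+1}$ is $k$-small, and $u_{k+1}$ is $j$-small for all $j<k$.

*Claim.* If $\mathit{Succ}(u_j,u_{j+1})$ holds for all $j<k$, then $\mathit{Out}(s,u_k)$ holds for every $k$-small $s$.

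We have $\mathit{Num}(u_k)$. By (6) and (7), it suffices to consider $\emptyset\ne s\subseteq\|C(a)\|$ with $C(a)$ false in $\mathcal F_k$, and to derive $\mathit{Out}_b(s,u_k)$ for both $b$. Apply Lemma 15(2) with $t=u_k$ to the tree $\mathcal Z$ of the concept $C$. Let $C_z$ be the subconcept at $z$. We show, by induction on the height of $z$, that
$$j\le k,\quad (q,j)\notin C_z^{\mathcal Y},\quad x_1=u_j\qquad\text{imply}\qquad\langle z,\bar x,2\rangle\in\mathit{Not}_q.$$
If a concept name at $z$ is missing from $q$, use (10). Otherwise, $z$ has an $R$-child $z'$ such that $C_{z'}$ is false at all $R$-successors of $(q,j)$. Let $j'$ be the counter value on leaving $(q,j)$, and take $\bar y$ with $y_1=u_{j'}$ and $y_2=u_j$. Then $\langle z',\bar y,2\rangle$ is the $R$-successor required by (11). At the root, (12) yields the claim.

Now suppose $\mathit{Succ}(u_j,u_{j+1})$ holds for all $j<k$. The claim, (6) and (8) give $\mathit{Below}(u_{k+1},u_k)$ and $\mathit{Out}(\neg u_{k+1},u_k)$. So $\mathit{Succ}(u_k,u_{k+1})$ holds by (9), and by induction it holds for all $k$. Consequently, $\mathit{Conf}_i(u_j,u_k)$ holds for every reachable configuration $(i,j,k)$, and the machine cannot halt.

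($\Leftarrow$) Let $\Omega_b=\mathbb N\times\{b\}$, and choose at $(k,b)$ a model $\mathcal I_k$ homomorphically equivalent to $\mathcal F_k$. Define $\mathsf{val}_b(x)=0$ if $x\cap\Omega_b=\emptyset$, and otherwise
$$\mathsf{val}_b(x)=1+\min\{j\mid(j,b)\in x\}.$$
Call $x$ a *numeral for $k$* if $\mathsf{val}_0(x)=\mathsf{val}_1(x)=k$. Let $\mathit{Num}$ consist of the numerals. Interpret $\mathit{Succ}$ and $\mathit{Step}$ on numerals according to their values, and $\mathit{Conf}_i$ by the reachable configurations. For a numeral $t$ for $k$, let

- $\mathit{Out}_b(s,t)$ hold iff $(k,b)\notin s$;
- $\mathit{Out}(s,t)$ hold iff this is so for both $b$;
- $\mathit{Below}(s,t)$ hold iff $s$ contains no $(j,b)$ with $j<k$.

These three relations are false for all other $t$. As the machine does not halt, we have an exact solution.

Apply Lemma 16 with $\omega_\pi=(\mathsf{val}_{1-b}(t),b)$. In the part of $\pi$, let $\mathit{Not}_q$ consist of those $(z,\bar x,2)$ for which some $\mathcal{EL}$-concept over $\Sigma$ is true at $z$ in $\mathcal I_\pi$ and false at $(q,\mathsf{val}_{1-b}(x_1))$ in $\mathcal Y$. Then (10) holds.

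For (11), let $(z',\bar y,\mu)$ be a witnessing successor of $(z,\bar x,2)$, and let $k$ be the value of $x_1$. Since $y_2=x_1$, the sign of $k$ is $\varepsilon$, and the value of $y_1$ is the counter value on leaving $(q,k)$. If the concepts $C_{q'}$ witness membership in the $\mathit{Not}_{q'}$, then $\exists R.\mathop{\sqcap}_{q'}C_{q'}$ is true at $z$ and false at $(q,k)$.

For (12), let $x_1=t$ be a numeral for $k$, and suppose $(k,b)\in s$. Then $\mathcal I_\pi=\mathcal I_k$, and the successor in question has first component $a$. By Lemma 11, it is not in $\mathit{Not}_a$. ∎

Theorem 7(2) follows by Lemma 14. By Example 8, we obtain the following.

**Corollary 18.** *It is undecidable, given an ABox $\mathcal A$, whether $(\emptyset,\mathcal A)$ and $(\{A\sqsubseteq B\sqcup\exists R.A\},\mathcal A)$ are full signature CQ-inseparable. The same holds for rooted CQs.*

## 6. Decidability and Complexity for Finitely Many Cores

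### 6.1. Upper bounds

In case (1) of Theorem 7, an instance $(\mathcal A,\mathcal B)$ is positive iff some model of $(\mathcal T,\mathcal A)$ maps to $\mathcal B$. Indeed, in a positive instance $\mathcal A$ is admissible, so $P(\mathcal A)$ is equivalent to its unique core, and hence to a model.

Such a model exists iff $\mathcal A\subseteq\mathcal B$ and there are types $\boldsymbol t_a\in\mathsf{full}(a)$, computed in $\mathcal B$, with $A\in\boldsymbol t_a$ and $\boldsymbol t_a\rightsquigarrow_R\boldsymbol t_b$ for all $\Sigma$-assertions $A(a)$ and $R(a,b)$ of $\mathcal A$. This can be checked in NP. By [1, Section 5.2], the existence of such a model characterises entailment for unions of CQs, whatever $\mathcal T$ is.

In cases (3)–(5), the set $\mathfrak S$ of Lemma 10 is finite and independent of the input. Let $\Gamma$ be the graph on $\mathfrak S$ with an $R$-edge from $\mathcal X$ to $\mathcal X'$ if $\mathcal X'$ is the subtree at an $R$-child of the root of $\mathcal X$. As cores are reduced, children correspond bijectively to outgoing edges. Call an edge *internal* if it lies in a strongly connected component. In case (3), $\Gamma$ is acyclic. In case (4), every vertex has at most one outgoing internal edge, and in case (5) some vertex has two.

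Given an instance of size $n$, a *candidate* is a forest over $\mathcal A$ that receives a homomorphism from a model, has all subtrees in $\mathfrak S$, and attaches no tree twice to the same individual by the same role. There are $k\le2^{O(n)}$ candidates. They can be listed in exponential time by applying the test above to their finite graph representations.

The instance is positive iff there is a candidate and the product $P$ of all candidates maps to $\mathcal B$. For one direction, $P(\mathcal A)\to P$. For the other, all cores of an admissible ABox are candidates.

In case (3), $P$ has doubly exponential size, and we guess a homomorphism in 2NExpTime.

In general, the *position* of an element of $P$ is obtained by replacing all individuals in it by $\bullet$. The elements with the same position form a *bag*, of size at most $n^k$. The *parent* of a position is obtained by replacing each anonymous entry by its parent, or by $\bullet$ if that parent is an individual. The bags thus form a tree, and every edge of $P$ lies in the root bag or goes from a bag to a child bag. A bag has at most doubly exponentially many children. Its *sort* is obtained by replacing the anonymous entries of its position by their subtrees. The sort determines the bag and everything below it up to isomorphism.

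A *state* is a sort together with a map from a bag of that sort to $\mathcal B$ that preserves concept names. For the root bag, the map must also preserve edges and individuals. States for a bag and a child are *compatible* if they preserve the edges between the two bags. The *good* states form the greatest set in which every state has a compatible state for each child. Clearly, $P\to\mathcal B$ iff some root state is good. There are triply exponentially many states, so this can be decided in 3ExpTime.

In case (4), give each vertex of $\Gamma$ the height of its strongly connected component, and give $\bullet$ a greater height. The *rank* of a sort is the sum of the heights of its entries, which is $O(k)$. At most one child of a bag has the same rank, since all entries must then stay $\bullet$ or follow internal edges. All other children have smaller rank.

So a state is good iff it starts a compatible sequence of states along the entire path of equal-rank children, such that all children of smaller rank have compatible good states. Given a recursive procedure for smaller ranks, this is a reachability problem, for an endpoint or a cycle, in a graph whose vertices have doubly exponential size. By Savitch's theorem, it needs doubly exponential space. The recursion has exponential depth, so the algorithm runs in 2ExpSpace.

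### 6.2. The 2NExpTime lower bound

Let $\mathcal O$ be any admissible ABox with at least two cores. For an input word of length $n\ge2$, let $D=\{0,\dots,n+1\}$. The structure $\mathfrak D$ has

- the constants $0$, $1$, $n$ and $n+1$;
- the Boolean operations on $\{0,1\}$;
- the product $i\cdot x$, for $x\in\{0,1\}$;
- the successor $i+1$, for $i<n$;
- unary relations giving the initial contents of the tape cells $1,\dots,n$.

We identify subsets of $\Omega$ with $\{0,1\}$-valued functions, and elements of $D$ with constant functions.

For a disjunction $\varphi=\theta_1\vee\dots\vee\theta_k$ of tests, we use the ports $(b,\theta_j)$ and the clause
$$\bigwedge_{b,j}\mathit{Sat}_{(b,\theta_j)}(i\cdot y_j)\to\mathit{Cov}_\varphi(i,\,y_1\vee\dots\vee y_k).\tag{13}$$
For constant $i\ge1$, it derives $\mathit{Cov}_\varphi(i,x)$ from the facts about passing precisely if $\mathcal I_{\omega,i}\models\varphi$ for all $\omega\in x$.

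Take $\varphi_0=C_1(a_1)$ and $\varphi_1=C_2(a_2)\vee\dots\vee C_\ell(a_\ell)$, and abbreviate $(g\wedge y)\vee(\neg g\wedge z)$ by $[y,z]_g$. The following clauses square the length of a linear order $n$ times (cf. [10]):
$$\mathit{Cov}_{\varphi_0}(i,\neg g)\wedge\mathit{Cov}_{\varphi_1}(i,g)\to\mathit{Gen}(i,g),$$
$$\mathit{Lev}(0,0),\qquad\mathit{Lev}(0,1),\qquad\mathit{Next}(0,0,1),$$
$$\mathit{Gen}(i+1,g)\wedge\mathit{Lev}(i,y)\wedge\mathit{Lev}(i,z)\to\mathit{Lev}(i+1,[y,z]_g),$$
$$\mathit{Gen}(i+1,g)\wedge\mathit{Lev}(i,y)\wedge\mathit{Next}(i,z,z')\to\mathit{Next}(i+1,[y,z]_g,[y,z']_g),$$
$$\mathit{Gen}(i+1,g)\wedge\mathit{Next}(i,y,y')\to\mathit{Next}(i+1,[y,1]_g,[y',0]_g),$$
$$\mathit{Lev}(n,x)\to\mathit{Num}(x),\qquad\mathit{Next}(n,x,y)\to\mathit{Succ}(x,y).$$

Put $N=2^{2^n}-1$. A *standard frame* has $\Omega_b=\{0,1\}^n\times\{b\}$ and chooses the model $\mathcal J_{1+\sigma_i}$ for $\mathcal O_i$ at $(\sigma,b)$, for $1\le i\le n$. The models for $\mathcal O_{n+1}$ are arbitrary.

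**Lemma 19.** *Every solution over a universal frame contains a sequence $0=u_0,u_1,\dots,u_N=1$ in $\mathit{Num}$ with $\mathit{Succ}(u_k,u_{k+1})$ for all $k<N$. The least solution over a standard frame is exact and contains such a sequence, with no further $\mathit{Num}$ or $\mathit{Succ}$ facts. There, the $u_k$ have distinct restrictions to each $\Omega_b$.*

*Proof.* In both cases, $\mathit{Gen}(i,g_i)$ holds for $g_i=\{\omega\mid\mathcal I_{\omega,i}\not\models\varphi_0\}$. By induction on $i$, the lexicographic order on pairs gives a $\mathit{Next}(i,\cdot,\cdot)$-sequence of $2^{2^i}$ terms from $0$ to $1$. In the least solution over a standard frame, $g_i=\{(\sigma,b)\mid\sigma_i=1\}$ is the only $g$ with $\mathit{Gen}(i,g)$. So the clauses generate just this sequence, and it lists every Boolean function of $\sigma_1,\dots,\sigma_i$ once. ∎

We represent configurations of a Turing machine by words $\gamma_0\cdots\gamma_N$, with end markers that are never visited. The state is stored in the cell under the head, and halting configurations repeat.

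Horn clauses define the initial configuration by relations $\mathit{Init}_\gamma$. The clauses $\mathit{Pos}(0,0)$ and $\mathit{Pos}(i,x)\wedge\mathit{Succ}(x,y)\to\mathit{Pos}(i+1,y)$ locate the cells $1,\dots,n$, whose contents are read from $\mathfrak D$. Blanks are propagated from there along $\mathit{Succ}$ to all cells that have a successor, and the markers are put at the constants $0$ and $1$. Further Horn clauses derive $\mathit{Nb}(u_k,u_{k-1},u_{k+1})$, where an end cell stands in for its missing neighbour. All these facts hold in the solutions of Lemma 19, and the least solution over a standard frame has no other $\mathit{Init}$ or $\mathit{Nb}$ facts.

Now fix a nondeterministic machine for a 2NExpTime-hard language that, after padding, runs for fewer than $N-1$ steps. Add the clauses
$$\mathit{Num}(x)\wedge\mathit{Num}(y)\to\bigvee_\gamma\mathit{Tab}_\gamma(x,y),\qquad \mathit{Init}_\gamma(x)\to\mathit{Tab}_\gamma(x,0).$$
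Add also the usual clauses forbidding two symbols in one cell, illegal $2\times3$ windows, and a non-accepting state in the last row $y=1$. There are no tree axioms.

If the program is solvable then, by Lemmas 15 and 19, the facts $\mathit{Tab}_\gamma(u_j,u_k)$ describe an accepting computation. Conversely, an accepting computation extends the least solution of the Horn clauses over a standard frame to an exact solution, and Lemma 16 applies. Only $\mathfrak D$ depends on the input, so Lemma 14 completes the proof of Theorem 7(3).

### 6.3. The 2ExpSpace and 3ExpTime lower bounds

Choose an admissible $\mathcal O$ with an infinite core $\mathcal F$, having uncountably many branches in case (5). We may assume that $\mathcal O$ has at least two cores. For $\mathsf{Ent}(\mathcal T)$, take the disjoint union with an ABox that has two cores. For $\mathsf{Insep}(\mathcal T)$, this is automatic: a unique core would map to $\mathcal O$ and, being reduced, coincide with it.

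Pick a subtree $\mathcal X^*$ of $\mathcal F$ with outgoing internal edges $e_0,e_1$ in $\Gamma$, distinct in case (5) and equal in case (4). Pick an individual $a$ with a child whose subtree contains $\mathcal X^*$. Let $\mathcal Z$ be the tree consisting of $a$ and that subtree. Add to $\Gamma$ a vertex $\mathit{root}$ for $a$, with a single edge to that subtree. Every element of $\mathcal Z$ now has a vertex in $\Gamma$.

Let $R_e$ be the role of an edge $e$ used in $\mathcal Z$. Since $\mathcal F$ is reduced, there is an $\mathcal{EL}$-concept $C_e$ that holds at the $e$-child of an element and at no other $R_e$-successor of that element in $\mathcal F$.

Fix a machine working in the space between the markers. In case (4), let it be deterministic with a 2ExpSpace-hard language. In case (5), let it be alternating with binary branching and a 3ExpTime-hard language [17]. Its two successor configurations, equal in case (4), are given by local functions $\mathsf{next}_{e_0}$ and $\mathsf{next}_{e_1}$ of a cell and its two neighbours. For every other edge, let $\mathsf{next}_e$ leave the cell unchanged. Starting with the initial configuration at $a$, this assigns a configuration $\mathsf{conf}(z)$ to every $z$ in $\mathcal Z$.

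For each of the finitely many other cores of $\mathcal O$, Lemma 6(3) gives a test that is true in it and false in $\mathcal F$. Let $\varphi$ be the disjunction of these tests. By Lemma 6(2), $\mathcal F$ maps to every model that falsifies $\varphi$. We use the Horn clauses of Section 6.2 defining $\mathit{Succ}$, $\mathit{Init}$ and $\mathit{Nb}$, clause (13) for $\varphi$, and
$$\mathit{Cov}_\varphi(n+1,\neg x)\to\mathit{Start}((n+1)\cdot x).$$

The only free port is $p=(0,\top(a))$. Abbreviate $\exists R_e.(C_e\sqcap\mathit{Acc})$ by $\mathit{Acc}_e$. For all modes $\mu$ and edges $e\colon\mathcal X\to\mathcal X'$ used in $\mathcal Z$, the tree axioms are
$$\exists\mathit{In}^-_{p,\mu,m}.(L_{\mathit{Start}(s)}\sqcap L_{\mathit{Init}_\gamma(x_1)})\sqsubseteq\mathit{Cell}_{\mathit{root},\gamma},\tag{14}$$
$$C_e\sqcap L'_{\mathit{Nb}(x_1,x_2,x_3)}\sqcap\mathop{\sqcap}_{i=1}^{3}\exists R_e^-.(K_i\sqcap\mathit{Cell}_{\mathcal X,\gamma_i})\sqsubseteq\mathit{Cell}_{\mathcal X',\,\mathsf{next}_e(\gamma_1,\gamma_2,\gamma_3)},\tag{15}$$
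$$\mathit{Cell}_{\mathcal X,\gamma}\sqsubseteq\mathit{Acc},\quad\text{if }\gamma\text{ contains the accepting state},\tag{16}$$
$$\mathit{Cell}_{\mathcal X,\gamma}\sqcap\mathit{Acc}_e\sqsubseteq\mathit{Acc},\quad\text{if }e\notin\{e_0,e_1\}\text{ or }\gamma\text{ contains an existential state},\tag{17}$$
$$\mathit{Cell}_{\mathcal X^*,\gamma}\sqcap\mathit{Acc}_{e_0}\sqcap\mathit{Acc}_{e_1}\sqsubseteq\mathit{Acc},\tag{18}$$
$$\mathit{Cell}_{\mathit{root},\gamma}\sqcap\mathit{Acc}\sqsubseteq\bot.\tag{19}$$

**Lemma 20.** *The program is solvable iff the machine does not accept.*

*Proof.* ($\Rightarrow$) Apply Lemma 15. Let $x=\{\omega\mid\mathcal I_{\omega,n+1}\not\models\varphi\}$ and $s=(n+1)\cdot x$. Then $\mathit{Start}(s)$ holds, and Lemma 15(2) applies to $\mathcal Z$, $s$ and any $t$.

Let $z$ have vertex $\mathcal X$, and let $\gamma$ be the $k$th symbol of $\mathsf{conf}(z)$. We claim that there is $\bar x$ with $x_1=u_k$ such that $\langle z,\bar x,\mu\rangle\in\mathit{Cell}_{\mathcal X,\gamma}$ for all modes $\mu$. At the root, this follows from (14). At a child, take a tuple $\bar y$ beginning with the $\mathit{Nb}$-triple of $u_k$. For $i=1,2,3$, the induction hypothesis for the cell $y_i$ supplies a predecessor of mode $i$. So (15) applies.

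Next, suppose $\mathsf{conf}(z)$ is accepting and $\mathcal X^*$ is reachable from the vertex of $z$. We claim that some $\langle z,\bar x,*\rangle$ is in $\mathit{Acc}$. Take the tuple $\bar x$ for the cell under the head. Mode $*$ gives edges to all tuples at the children of $z$. The claim therefore follows from (16)–(18), by induction first on the height of an accepting computation tree and then on the distance to $\mathcal X^*$. By (19), the initial configuration is not accepting.

($\Leftarrow$) Take a model $\mathcal I$ of $(\mathcal T,\mathcal O)$ with a homomorphism $\rho\colon\mathcal I\to\mathcal F$, and the standard frame that always chooses $\mathcal I$ for $\mathcal O_{n+1}$. Since $\mathcal I\not\models\varphi$, the least solution has $\mathit{Start}(s)$ only for the constant $s=n+1$. Apply Lemma 16. For the probes of $p$ with this $s$, we have $\mathcal I_\pi=\mathcal I$.

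In the parts of these probes, consider the elements $(z,\bar x,\mu)$ such that $\mu$ is a mode and $\rho(z)$ lies in $\mathcal Z$. Put such an element

- into $\mathit{Cell}_{\mathcal X,\gamma}$ if $\rho(z)$ has vertex $\mathcal X$, $x_1=u_k|_{\Omega_1}$, and $\gamma$ is the $k$th symbol of $\mathsf{conf}(\rho(z))$;
- into $\mathit{Acc}$ if $\mathsf{conf}(\rho(z))$ is accepting.

These concepts are empty elsewhere. Axiom (14) clearly holds. If $\rho(z)$ has vertex $\mathcal X$ and $z'$ is an $R_e$-successor of $z$ satisfying $C_e$, then $\rho(z')$ is the $e$-child of $\rho(z)$. In particular, the three predecessors in (15) lie over the same element of $\mathcal Z$. By Lemma 19 and the definition of $H(D)$, they describe the correct three cells. Hence (15)–(18) hold. Axiom (19) holds because the machine does not accept. ∎

Both complexity classes are closed under complement. By Lemma 14, this completes the proof of Theorem 7.

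## 7. Related Work

The closest work is [1], from which we take the problem and the product criterion. Its undecidability proof generates tilings in the TBox and compares two shifted matches of a path-shaped query. With a fixed and otherwise arbitrary TBox, we compute with sets of models instead. Query inseparability of Horn KBs is studied in [2], and the area is surveyed in [3]. Later work on Horn DLs with inverse roles [11] and existential rules [12] compares ontologies over all databases, with the ontologies as input.

Classifying data complexity TBox by TBox was initiated by Lutz and Wolter [4], for the evaluation of fixed queries. They showed that the failure of the disjunction property implies coNP-hardness, building on an idea of Schaerf [6]. Our switch starts from the same kind of irredundant disjunction. The use of type structures as homomorphism targets comes from [4, 5]. The complexity of individual queries under a covering axiom is investigated in [7].

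Deciding whether a product of explicitly listed finite structures maps to a finite structure is NExpTime-complete, as shown by Willard [8] and ten Cate and Dalmau [9]. Reading product elements as bit strings is their idea. In Section 6.2, there are exponentially many factors, given implicitly, and for inseparability the target must be the ABox that generates them. The squaring of linear orders is familiar from lower bounds for existential rules [10]. Our cores adapt the graph-theoretic notion [15], and the pumping in Lemma 11 is in the spirit of Niwiński's analysis of the cardinality of regular tree languages [14].

## 8. Conclusion and Future Work

For every $\mathcal{ALC}$ TBox, deciding whether it affects the answers to CQs over a given ABox is in NP, complete for one of 2NExpTime, 2ExpSpace and 3ExpTime, or undecidable. The number of cores separates the easy, the hard and the undecidable cases. Their branching determines the complexity within the hard ones.

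Several questions remain open. Our criteria are semantic, and we have not shown that the class of a given TBox can be computed. In the first case of Theorem 7, we have only an upper bound, and a finer classification inside NP would be of interest. Our reductions use a number of fresh symbols that grows with the input, so they do not settle the case of a fixed ABox signature. Finally, it would be worthwhile to extend the upper bounds to rooted CQs and to a non-empty entailing TBox, and the classification to inverse roles.
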